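# Depth-Independent Approximation and Query-Efficient Agnostic Learning of Butterfly Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a butterfly matrix, a product of $\log_2N$ sparse factors with the pattern of the fast Fourier transform, to an arbitrary $N\times N$ matrix. The best known efficient algorithms lose a factor of $\log_2N-1$ in squared error. We give a linear-time algorithm that loses a factor of $2$, or $1+\epsilon$ when the hidden nodes may have width $O(1/\epsilon)$. Unless P = NP, width polynomial in $1/\epsilon$ is necessary, so the problem at its original width has no polynomial-time approximation scheme.

We then consider agnostic learning from matrix-vector products. For fixed width and accuracy, we obtain relative error in polynomial time from $O(\sqrt N)$ products, which is optimal. Against well-conditioned butterflies, including all orthogonal ones, we obtain a constant factor from only polylogarithmically many products.

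## 1 Introduction

Butterfly matrices are deep linear networks with $O(N\log N)$ weights. They originate in fast transforms and in the compression of oscillatory operators (Michielssen and Boag, 1996; Li et al., 2015). In machine learning they replace dense layers (Dao et al., 2019) and parameterize rotations (Mathieu and LeCun, 2014).

Let $\mathcal B_k$ be the class of butterflies whose hidden nodes have width at most $k$ (see Section 3). The standard butterfly has $k=1$. The basic fitting problem is

$$\mathrm{OPT}_k(A)=\inf_{B\in\mathcal B_k}\|A-B\|_F^2. \tag{1.1}$$

Equivalently, one trains the network under the squared loss, with isotropic inputs and an arbitrary linear target $A$.

Problem (1.1) is nonconvex. The strongest guarantee we know of is due to Le et al. (2025), whose sequence of truncated singular value decompositions has squared error at most $(\log_2N-1)\mathrm{OPT}_k(A)$. This leaves two questions. Must the approximation factor grow with the depth? And how well can one compete with the best butterfly when $A$ is available only through a few products $Az$ and $A^\top z$?

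Our contributions are as follows.

- **Depth-independent approximation.** We achieve the factor $k+1$ at width $k$, and $1+\epsilon$ at width $O(k/\epsilon)$. This holds for every linear network with at most one path from each input to each output.
- **Hardness.** For butterflies, a factor $1+\epsilon$ requires width $\epsilon^{-\Omega(1)}$ unless P = NP, even when $k=1$.
- **Optimal query complexity in $N$.** A polynomial-time learner achieves the factor $1+\epsilon$ from $O(k\sqrt N/\epsilon^2)$ products.
- **Polylogarithmic query complexity.** Against standard butterflies of condition number at most $\kappa$, an absolute constant factor is achievable from $O(\kappa^6\log^7N)$ products.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $X[R,S]$ for a submatrix, and $X^\dagger$ for the pseudoinverse. Singular values are decreasing and padded with zeros. Vectors and tuples of matrices carry the Euclidean norm $\|\cdot\|$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations, with a $p\times q$ SVD costing $O(pq\min\{p,q\})$.

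## 2 Related Work

Dao et al. (2019) fit butterflies by gradient methods. Le et al. (2025) proved the bound quoted above, which parallels the guarantee for tensor trains (Oseledets, 2011; see also Amsel et al., 2026, Section 6.1). Le et al. (2023) proved that factorization with prescribed supports is NP-hard when the supports are part of the input. That result does not cover the fixed butterfly pattern.

Our shrinkage step is that of Frequent Directions (Liberty, 2013; Ghashami et al., 2016). That algorithm also attains a factor of the form $(K+1)/(K+1-k)$, against a single rank-$k$ matrix. In (1.1), many overlapping blocks have low rank, and their row and column spaces differ from block to block.

Li et al. (2015) and Liu et al. (2021) construct butterflies from about $\sqrt N$ products, without a guarantee relative to $\mathrm{OPT}_k$. Amsel et al. (2025b) compete with any finite family $\mathcal F$ using $\widetilde O(\sqrt{\log|\mathcal F|})$ products. Applied to a net of butterflies, this takes $\widetilde O(\sqrt N)$ products and exponential time. Efficient agnostic learners are known for hierarchical matrices (Chen et al., 2025; Amsel et al., 2025a).

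We use the two-sided sketch of Clarkson and Woodruff (2009) and Tropp et al. (2017), and CountSketch (Charikar et al., 2002). The idea of hashing blocks to limit error propagation between levels appears in Chen et al. (2025).

**Table 1.** Guarantees for $k=1$ and fixed $\epsilon$.

| Method | Access to $A$ | Output width | Squared-error factor | Time |
|---|---|---|---|---|
| Le et al. (2025) | all entries | $1$ | $\log_2N-1$ | polynomial |
| Amsel et al. (2025b) | $\widetilde O(\sqrt N)$ products | $1$ | $O(1)$, up to net error | exponential |
| Corollary 4.3 | all entries | $K$ | $1+1/K$ | $O(KN^2)$ |
| Theorem 4.6 | $O(\sqrt N)$ products | $O(1/\epsilon)$ | $1+\epsilon$ | $O(N^{3/2})$ |
| Theorem 4.8 (condition number $\kappa$) | $O(\kappa^6\log^7N)$ products | $1$ | $O(1)$ | polynomial |

## 3 The Proposed Algorithms

A *unique-path architecture* is a directed acyclic graph with at most one path between any two nodes. Its sources index columns, its sinks index rows, and its other nodes are *hidden*. Sources and sinks have width one.

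Each edge $u\to v$ carries a weight matrix whose dimensions are the widths of $v$ and $u$. The network computes the matrix whose $(x,y)$ entry is the product of the weights along the path from $y$ to $x$, or zero if there is no path. Let $\mathcal B_k$ be the set of matrices computed with hidden widths at most $k$.

Let $S_v$ be the set of sources that reach $v$, and $R_v$ the set of sinks reachable from $v$. Uniqueness of paths has three consequences:

- If $v$ is not a source, the sets $S_u$ with $u\to v$ partition $S_v$.
- If $u$ is not a sink, the sets $R_v$ with $u\to v$ partition $R_u$.
- Every $B\in\mathcal B_k$ satisfies

$$\operatorname{rank}B[R_v,S_v]\le k\ \text{ for all hidden }v,\qquad B_{xy}=0\ \text{ if }y\notin S_x. \tag{3.1}$$

The *butterfly architecture* has $N=2^L$ rows and columns, indexed by $x,y\in\{0,1\}^L$, where $L\ge2$. The nodes at level $\ell\in\{0,\dots,L\}$ are the pairs $(x_{\le\ell},y_{>\ell})$, and the edges are $(x_{<\ell},y_{\ge\ell})\to(x_{\le\ell},y_{>\ell})$. Thus $R_v$ fixes a prefix of $x$ and $S_v$ fixes a suffix of $y$. The blocks $R_v\times S_v$ at any one level partition the matrix.

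Our first algorithm builds a basis $W_v$ at each node. It shrinks the singular values that it keeps, in addition to discarding the small ones.

---

**Algorithm 1** Shrinkage Sweep

**Input:** A matrix $A$ and a width $K$.

Set $W_v=1$ at each source. Visit the other nodes in topological order.

1. Let $\overline W_v=\operatorname{blockdiag}(W_u:u\to v)$, and define $Y_v(X)=X[R_v,S_v]\overline W_v$.
2. If $v$ is hidden, let $\sigma_i$ and $q_i$ be the singular values and right singular vectors of $Y_v(A)$. Put $\delta_v=\sigma_{K+1}^2$. Let $M_v$ have the columns $\sqrt{1-\delta_v/\sigma_i^2}\,q_i$ for which $\sigma_i^2>\delta_v$, or one zero column if there are none. Set $W_v=\overline W_vM_v$.
3. If $v$ is a sink, set $\widehat A[v,S_v]=Y_v(A)\overline W_v^\top$, and set the rest of that row to zero.

**Output:** $\widehat A\in\mathcal B_K$. Its edge weights are the blocks of $M_v^\top$ at hidden nodes and the blocks of $Y_v(A)$ at sinks.

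---

The remaining algorithms concern butterflies and access $A$ only through products.

---

**Algorithm 2** Learning General Butterflies

**Input:** A width $K$ and a sketch size $m\ge\max\{K,2\}$.

1. Let $\ell_0=\lfloor L/2\rfloor$. For each column set $S$ at level $\ell_0$, multiply $A$ by a standard Gaussian matrix $\Omega_S$ with $4m$ columns, supported on $S$. For each row set $R$ at that level, multiply $A^\top$ by an independent standard Gaussian matrix $\Phi_R$ with $8m$ columns, supported on $R$.
2. For each block, let $Q$ be an orthonormal basis of the range of $A[R,S]\Omega_S$. Set $\widetilde A[R,S]=Q(\Phi_R^\top Q)^\dagger\Phi_R^\top A[R,S]$.

**Output:** The result of Algorithm 1 on $\widetilde A$.

---

To use fewer products, we must probe many row sets at once and then separate their contributions. The following subroutine does this. It estimates the numbers $\langle t_i,\hat u_i\rangle$ from signed sums of unknown vectors $t_1,\dots,t_n\in\mathbb R^n$.

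---

**Subroutine** Probe

**Input:** Unit vectors $\hat u_1,\dots,\hat u_n\in\mathbb R^n$, and parameters $\kappa\ge1$ and $0<\eta\le1/4$.

1. Let $\widehat G$ have rows $\hat u_i^\top$. Let $H$ be the pseudoinverse of $\widehat G^\top$ after its singular values below $1/(2\kappa)$ are discarded. Let $\Pi$ project onto the right singular vectors of $\widehat G$ whose singular values exceed $\kappa/\sqrt\eta$.
2. Draw independent random signs $s_i$, and set $\hat t_i=s_i\big(H\sum_js_jt_j\big)_i\,\hat u_i$.
3. Draw fresh signs $s_i'$ and a uniformly random map $h:[n]\to[q]$, where $q=\lceil\kappa^6/\eta^2\rceil$. Set
$$z_i=\Big\langle(I-\Pi)\hat u_i,\ \hat t_i+s_i'\sum_{j:h(j)=h(i)}s_j'(t_j-\hat t_j)\Big\rangle.$$

**Output:** $z_1,\dots,z_n$ and $\Pi$. Only $q+1$ signed sums of the $t_j$ are used.

---

**Algorithm 3** Learning Well-Conditioned Butterflies

**Input:** A bound $\kappa$. Set $m=C_1L$ and $\eta=c_1/L^2$, for a large absolute constant $C_1$ and a small absolute constant $c_1$. Set $A_1=A$.

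For $\tau=1,\dots,L$, run Algorithm 1 on $A_\tau$ with $K=1$, processing each level $\ell$ as follows.

1. At each node $u$ of level $\ell-1$, write $W_u=\omega_u\hat u_u$ with $\omega_u\in[0,1]$ and $\|\hat u_u\|=1$. Draw a fresh $\Psi\in\mathbb R^{N\times m}$ with independent $N(0,1/m)$ entries. Let $\Psi_v$ consist of its rows in $R_v$.
2. For each column of $\sqrt m\,\Psi$ and each value of the bit $x_\ell$, let $\psi$ be that column with the rows having the other bit value set to zero. Define $t_u=A_\tau[R_u,S_u]^\top\psi[R_u]$. Apply Probe to each family of $2^{\ell-1}$ nodes $u$ that share a column set, using the same signs and hash map for all families.
3. The entries of $\Psi_v^\top Y_v(A_\tau)$ are the numbers $\omega_u\langle t_u,\hat u_u\rangle/\sqrt m$. Substitute the outputs of Probe to obtain an estimate $\widehat Y_v$. In place of $Y_v(A_\tau)$, use $\widehat Y_v$ at hidden nodes and $(\Psi_v^\top)^\dagger\widehat Y_v$ at sinks.

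Call the result $\widehat A_\tau$. Let $\Pi^{(\tau)}$ project onto the span, in $\mathbb R^N$, of the ranges of all projectors returned during this pass. Set $A_{\tau+1}=A_\tau(I-\Pi^{(\tau)})$.

**Output:** $\widehat A_\tau$ for a uniformly random $\tau\in[L]$.

---

In step 2, one product with $A_\tau^\top$ supplies a given signed sum for all families at once. It is computed from one product with $A^\top$ by applying the earlier projections. None of the query vectors depends on $A$.

## 4 Main Theory

### 4.1 Results for the Generic Architecture

**Theorem 4.1.** Fix a unique-path architecture and integers $K\ge k\ge1$, and let $\beta=k/(K+1-k)$. For every $A$ and every $B$ satisfying (3.1), the output of Algorithm 1 obeys

$$\max\{\|\widehat A-A\|_F^2,\ \|\widehat A-B\|_F^2\}\le(1+\beta)\|A-B\|_F^2, \tag{4.1}$$

$$\|\widehat A-A\|_F^2+\tfrac12\|\widehat A-B\|_F^2\le(1+2\beta)\|A-B\|_F^2. \tag{4.2}$$

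**Remark 4.2.** The sweep is nearly optimal, and it is nearly non-expansive towards every $B\in\mathcal B_k$, regardless of the size, depth or degrees of the graph. Taking $A=B$ and $K=k$ also shows that (3.1) characterizes $\mathcal B_k$.

### 4.2 Results for Butterfly Matrices

**Corollary 4.3.** For the butterfly architecture, Algorithm 1 takes $O(KN^2)$ time and returns $\widehat A\in\mathcal B_K$ with

$$\|A-\widehat A\|_F^2\le\frac{K+1}{K+1-k}\,\mathrm{OPT}_k(A)\qquad\text{for all }k\le K.$$

In particular, the standard butterfly problem has a factor-$2$ approximation in time linear in the input size.

**Remark 4.4.** The same sweep with ordinary truncation does lose a factor of $L-1$. Take a matrix supported on the two rows with $x_{<L}=0$. Let column $y=0$ be $(1+\theta,0)^\top$, where $\theta>0$. For each $\ell<L$, let the column indexed by the $\ell$-th unit vector be $(0,1)^\top$, and let all other columns vanish. Rank-one truncation discards one unit column at every hidden level, whereas $\mathrm{OPT}_1\le(1+\theta)^2$.

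The next theorem shows that extra width is needed to bring the factor close to one.

**Theorem 4.5.** There is an absolute constant $C_0$ such that the following holds for every fixed $K\ge1$. Given $A\in\{0,\pm1\}^{N\times N}$ and $\theta>0$, it is NP-hard to distinguish

$$\mathrm{OPT}_1(A)\le\theta\qquad\text{from}\qquad\mathrm{OPT}_K(A)>\big(1+(2K)^{-C_0}\big)\theta.$$

We now turn to learning from products.

**Theorem 4.6.** Algorithm 2 uses $O(m\sqrt N)$ nonadaptive products and $O(m^3N^{3/2})$ further operations. For every $A$ and $k\le K$, its output $\widehat A\in\mathcal B_K$ satisfies

$$\mathbb E\|A-\widehat A\|_F^2\le\Big(1+\frac{Ck}{K+1-k}+\frac{CK}{m}\Big)\mathrm{OPT}_k(A).$$

Conversely, let $k\le\sqrt{N/2}$. Any algorithm that achieves a finite approximation factor with positive probability on every input needs at least $k\sqrt{N/2}$ products, even if it is adaptive and its output is unrestricted.

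**Remark 4.7.** Taking $K=k$ gives a width-$k$ output and a factor $O(k)$ from the optimal number $O(k\sqrt N)$ of products. Taking $K=\Theta(k/\epsilon)$ and $m=\Theta(k/\epsilon^2)$ gives the factor $1+\epsilon$. The lower bound is elementary, and we claim no novelty for it (cf. Amsel et al., 2025b).

The lower bound uses singular butterflies. It no longer applies when the comparator is well conditioned.

**Theorem 4.8.** Algorithm 3 uses $O(\kappa^6\log^7N)$ nonadaptive products with $A^\top$, runs in time polynomial in $N$ and $\kappa$, and returns $\widehat A\in\mathcal B_1$. For every $A$ and every fixed invertible $B\in\mathcal B_1$ of condition number at most $\kappa$, with probability at least $9/10$,

$$\|A-\widehat A\|_F^2\le C\|A-B\|_F^2.$$

**Remark 4.9.** The constant $C$ depends on neither $N$ nor $\kappa$, and nothing is assumed about $A$. The case $\kappa=1$ covers the Hadamard transform and all products of orthogonal butterfly factors. The output itself need not be well conditioned.

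## 5 Conclusions

Butterfly factorization admits a depth-independent approximation factor, and it has no polynomial-time approximation scheme unless P = NP. A constant factor can also be learned efficiently, from $\Theta(\sqrt N)$ products in general and from polylogarithmically many against well-conditioned butterflies.

Three questions remain open: (1) What is the best efficient factor at width one? (2) Is width $\Omega(1/\epsilon)$ necessary for the factor $1+\epsilon$? (3) Can the exponents in Theorem 4.8 be reduced, and does the theorem extend to larger widths?

## A Proof of the Main Theory

### A.1 Proof of Theorem 4.1 and Corollary 4.3

Once the matrices $M_v$ are fixed, the sweep defines linear maps that can be applied to any matrix $X$. Put

$$Z_v(X)=X[R_v,S_v]W_v,\qquad T_v=(I-M_vM_v^\top)^{1/2},\qquad\mathcal D_vX=Y_v(X)T_v.$$

Let $\mathcal PX$ be the tuple of the $Y_v(X)$ over all sinks. Let $\mathcal DX$ be the tuple of the $\mathcal D_vX$ over all hidden nodes, together with the entries of $X$ at unconnected pairs. The following lemma is proved in Section B.1.

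**Lemma A.1.** For any matrices $M_v$ with $\|M_v\|_2\le1$, we have $\mathcal P^*\mathcal P+\mathcal D^*\mathcal D=\mathrm{Id}$. For the butterfly architecture and $0\le\ell<L$, we also have

$$\|X\|_F^2=\sum_{1\le\mathrm{level}(v)\le\ell}\|\mathcal D_vX\|_F^2+\sum_{\mathrm{level}(v)=\ell}\|Z_v(X)\|_F^2. \tag{A.1}$$

*Proof of Theorem 4.1.* Step 3 of Algorithm 1 says that $\widehat A=\mathcal P^*\mathcal PA$. Hence $A-\widehat A=\mathcal D^*\mathcal DA$. Write

$$a=\|\mathcal DA\|,\qquad b=\|\mathcal DB\|,\qquad\gamma=\langle\mathcal DA,\mathcal DB\rangle,\qquad e=\|A-B\|_F.$$

Since $\mathcal D$ is a contraction,

$$\|A-\widehat A\|_F\le a,\qquad a^2+b^2-2\gamma\le e^2. \tag{A.2}$$

The singular values of $\mathcal D_vA$ are $\min\{\sigma_i,\sqrt{\delta_v}\}$, so the first $K+1$ of them are equal. Therefore

$$\|\mathcal D_vA\|_2\le\|\mathcal D_vA\|_F/\sqrt{K+1}. \tag{A.3}$$

On the other hand, $\mathcal D_vB=B[R_v,S_v]\overline W_vT_v$ has rank at most $k$. With $\rho^2=k/(K+1)$, this gives

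$$|\langle\mathcal D_vA,\mathcal D_vB\rangle|\le\sqrt k\,\|\mathcal D_vA\|_2\|\mathcal D_vB\|_F\le\rho\|\mathcal D_vA\|_F\|\mathcal D_vB\|_F.$$

Unconnected pairs contribute nothing to $\gamma$. Summing over $v$ and applying Cauchy–Schwarz yields $|\gamma|\le\rho ab$.

By (A.2), $e^2\ge a^2+b^2-2\rho ab\ge(1-\rho^2)\max\{a^2,b^2\}$. Since $(1-\rho^2)^{-1}=1+\beta$, we obtain $a^2,b^2\le(1+\beta)e^2$. This proves the first bound in (4.1). Next,

$$\|\widehat A-B\|_F^2=e^2-2(a^2-\gamma)+\|A-\widehat A\|_F^2\le e^2-a^2+2\gamma. \tag{A.4}$$

The right side is at most $e^2+\rho^2b^2\le(1+\beta)e^2$, which proves the second bound. Finally, by (A.2) and (A.4), the left side of (4.2) is at most

$$\tfrac12e^2+\tfrac12(a^2+b^2-2\gamma)+2\gamma-\tfrac12b^2\le e^2+2\rho^2a^2\le(1+2\beta)e^2.\qquad\square$$

*Proof of Corollary 4.3.* Only the running time remains. The matrix $Y_v(A)$ is assembled from rows of the stored matrices $Z_u(A)$, and $Z_v(A)=Y_v(A)M_v$. Level $\ell$ has $N$ nodes. At each of them, $Y_v(A)$ has $N2^{-\ell}$ rows and at most $\min\{2^\ell,2K\}$ columns. The total cost is

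$$O\Big(\sum_\ell N^22^{-\ell}\min\{2^\ell,2K\}^2\Big)=O(KN^2).\qquad\square$$

### A.2 Proof of Theorem 4.5

A Label Cover instance consists of a simple bipartite graph with edge set $\mathcal E$, an alphabet $[r]$ with $r\ge2$, and a map $\pi_{pq}:[r]\to[r]$ for each edge $(p,q)$. A labeling $\lambda$ satisfies the edge if $\pi_{pq}(\lambda(p))=\lambda(q)$.

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). There is an absolute constant $c_0$ such that, for every fixed $\delta\in(0,1/4]$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied, with $r\le\delta^{-c_0}$. We take $\delta=1/(4K^2)$.

**Construction.** Let $\mathbb F$ be the smallest field of characteristic two with size $F\ge16r^4$. Identify the labels with distinct elements of $\mathbb F$, and let $\chi(z)=(-1)^{\mathrm{Tr}(z)}$.

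We use columns $(p,i,a)$ and rows $(q,j,c)$, where $p$ is a left vertex, $q$ is a right vertex, $i,j\in\mathbb F$, and $a,c\in[r]$. The corresponding entry is $\chi(aij)$ if $(p,q)\in\mathcal E$ and $c=\pi_{pq}(a)$, and is zero otherwise.

Encode labels with $s$ bits, and the pairs $(p,i)$ and $(q,j)$ with $t$ bits. Place these columns and rows at

$$y=(a,\,0^t,\,(p,i),\,0^s),\qquad x=(0^s,\,(q,j),\,0^t,\,c).$$

Fill the rest of $A$ with zeros. Then $L=2s+2t$, the size of $A$ is polynomial, and $\|A\|_F^2=r|\mathcal E|F^2$. Set $\theta=(r-1)|\mathcal E|F^2$.

**Completeness.** Let $\lambda$ satisfy every edge, and let $B$ keep only the columns of $A$ with $a=\lambda(p)$. Every nonzero row of $B$ then has $c=\lambda(q)$.

A block at level at most $s+t$ fixes $(p,i)$, so it contains at most one nonzero column of $B$. A block at a higher level fixes $(q,j)$, so it contains at most one nonzero row. By Remark 4.2, $B\in\mathcal B_1$. Also $\|A-B\|_F^2=\theta$.

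**Soundness.** Suppose that at most a $\delta$ fraction of the edges can be satisfied, and let $B\in\mathcal B_K$. The columns $(p,i,\cdot)$, together with all used rows, lie in one block at level $s$. The rows $(q,j,\cdot)$, together with all used columns, lie in one block at level $L-s$.

Hence there are orthogonal projectors $P_{pi}$ and $Q_{qj}$ on $\mathbb R^r$, of rank at most $K$, such that each $r\times r$ submatrix satisfies $B_{qj,pi}=Q_{qj}B_{qj,pi}P_{pi}$. It follows that

$$\|A-B\|_F^2\ge\|A\|_F^2-\sum_{(p,q)\in\mathcal E}\sum_{i,j}\|Q_{qj}A_{qj,pi}P_{pi}\|_F^2. \tag{A.5}$$

For a fixed edge with map $\pi$, the inner sum equals

$$\sum_{a,a'}\sum_{i,j}\chi\big((a+a')ij\big)\,P_{pi}(a,a')\,Q_{qj}\big(\pi(a),\pi(a')\big).$$

If $a\ne a'$, then $(\chi((a+a')ij))_{i,j}$ is a Hadamard matrix, of norm $\sqrt F$. The entries of a projector have magnitude at most one. These terms therefore contribute at most $r^2F^{3/2}\le F^2/4$ per edge.

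The terms with $a=a'$ contribute $F^2\sum_a\overline P_p(a,a)\overline Q_q(\pi(a),\pi(a))$, where the bars denote averages over $i$ and $j$. Label the vertices independently, giving $p$ the label $a$ with probability at least $\overline P_p(a,a)/K$, and likewise for $q$. This is possible because the traces are at most $K$. The expected fraction of satisfied edges is at most $\delta$, so these terms total at most $K^2\delta|\mathcal E|F^2=|\mathcal E|F^2/4$.

By (A.5), $\mathrm{OPT}_K(A)\ge(r-\frac12)|\mathcal E|F^2>(1+\frac1{2r})\theta$. Since $r\le(2K)^{2c_0}$, the theorem holds with $C_0=2c_0+1$. $\square$

### A.3 Proof of Theorem 4.6

We need the following bounds on the sketch, proved in Section B.2.

**Lemma A.2.** Let $X=A[R,S]$ be a block in Algorithm 2, let $\widetilde X$ be its estimate, and let $\zeta^2=\sum_{i>k}\sigma_i^2(X)$. Then

$$\mathbb E\|X-\widetilde X\|_F^2\le C\zeta^2,\qquad\mathbb E\|X-\widetilde X\|_2^2\le C\zeta^2/m.$$

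**Error.** Fix $B\in\mathcal B_k$. Put $e=\|A-B\|_F$ and $\Delta=A-\widetilde A$. Let $\xi^2$ be the sum of $\|\Delta[R,S]\|_2^2$ over the blocks at level $\ell_0$. The numbers $\zeta^2$ sum to at most $e^2$, so Lemma A.2 gives

$$\mathbb E\xi^2\le Ce^2/m,\qquad\mathbb E\|\widetilde A-B\|_F^2\le Ce^2.$$

Each such block of $B-\widehat A$ has rank at most $2K$. Applying (4.2) to $\widetilde A$, we get

$$\begin{aligned}\|A-\widehat A\|_F^2-e^2&=\|\widetilde A-\widehat A\|_F^2-\|\widetilde A-B\|_F^2+2\langle\Delta,B-\widehat A\rangle\\&\le2\beta\|\widetilde A-B\|_F^2-\tfrac12\|\widehat A-B\|_F^2+2\sqrt{2K}\,\xi\|\widehat A-B\|_F\\&\le2\beta\|\widetilde A-B\|_F^2+4K\xi^2.\end{aligned}$$

Taking expectations and then the infimum over $B$ proves the error bound.

**Cost.** There are $O(\sqrt N)$ row and column sets at level $\ell_0$, which gives the query count. Each of the $N$ blocks is formed in factored form in $O(m^3\sqrt N)$ time.

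Up to level $\ell_0$, the orthonormal factors $Q$ can be omitted from $Y_v(\widetilde A)$, because they affect neither singular values nor right singular vectors. This leaves at most $4m2^{\ell_0-\ell}$ rows at level $\ell\le\ell_0$. Later levels have $2^{L-\ell}$ rows. Each matrix has at most $2K$ columns, so the total cost is $O(m^3N^{3/2})$.

**Lower bound.** Select $k$ rows from each row set and $k$ columns from each column set at level $\ell_0$. Every block, at any level, meets at most $k$ selected columns or at most $k$ selected rows. So every matrix supported on the selection lies in $\mathcal B_k$, and a finite factor requires recovering it exactly.

Fill the selection with independent Gaussians. Both of its dimensions are at least $k2^{\ell_0}\ge k\sqrt{N/2}$. After fewer products than this, the left and right query vectors, restricted to the selection, both have nontrivial orthogonal complements. The part of the matrix acting between these complements is still Gaussian given the answers. Exact recovery therefore has probability zero. $\square$

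### A.4 Proof of Theorem 4.8

The following lemma, proved in Section B.3, shows that Probe passes on only an $O(\eta)$ fraction of the error made at earlier levels.

**Lemma A.3.** Let $G\in\mathbb R^{n\times n}$ have rows $g_i^\top$ and singular values in $[1,\kappa]$. Let $\hat u_i$ be fixed unit vectors, and put

$$D=\sum_i\|g_i-\langle g_i,\hat u_i\rangle\hat u_i\|^2.$$

Suppose that $t_i=\alpha_ig_i+w_i$, where $\mathbb E\alpha_i^2\le1$ and the $\alpha_i,w_i$ are independent of the signs and the hash map. Then Probe satisfies $\operatorname{rank}\Pi\le8\eta D/\kappa^2$ and

$$\mathbb E\sum_i(z_i-\langle t_i,\hat u_i\rangle)^2\le C\eta\Big(D+\mathbb E\sum_i\|w_i\|^2\Big)+C\,\mathbb E\sum_i\|\Pi w_i\|^2.$$

*Proof of Theorem 4.8.* There are $L$ passes, each with $L$ levels, and each level uses $2m(q+1)$ products. The total is $O(\kappa^6L^7)$, and the remaining computation is polynomial. The algorithm commutes with positive rescaling of $A$, so we may assume that the singular values of $B$ lie in $[1,\kappa]$.

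**Step 1: Embedding events.** Call a level *good* if, at each of its nodes,

$$0.9\|z\|\le\|\Psi_v^\top z\|\le1.1\|z\|$$

for all $z$ in the range of $Y_v(A_\tau)$. At a sink, require this for all $z\in\mathbb R$.

These spaces have dimension at most two and are fixed before $\Psi$ is drawn. Standard Gaussian singular value bounds give failure probability $e^{-\Omega(m)}$ per node. For large $C_1$, a union bound over $NL^2$ nodes shows that all levels of all passes are good with probability at least $0.99$.

For the analysis, abort at the first level that is not good, and set all quantities of later passes to zero. Call the levels before the abort *completed*. This includes level zero of any pass that has started.

Condition on the start of pass $\tau$, and write $E=A_\tau-B$ and $e=\|E\|_F$. Let $N_v=\widehat Y_v-\Psi_v^\top Y_v(A_\tau)$. Summing over completed levels, and over hidden nodes only in the first two sums, define

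$$a^2=\sum_v\|\mathcal D_vA_\tau\|_F^2,\qquad b^2=\sum_v\|\mathcal D_vB\|_F^2,\qquad\nu^2=\sum_v\|N_v\|_F^2.$$

For a completed level $\ell<L$, let $\Pi_\ell$ be the direct sum of the projectors that Probe forms from the vectors $\hat u_u$ at that level. Let $\Pi$ project onto the span of all their ranges. If the pass does not abort, then $\Pi=\Pi^{(\tau)}$. Put $p=\mathbb E\|E\Pi\|_F^2$.

**Step 2: The perturbed sweep.** Inequality (A.3), with $K=1$, holds for $\widehat Y_vT_v$. On a good level it implies

$$0.9\|\mathcal D_vA_\tau\|_2\le\frac{1.1\|\mathcal D_vA_\tau\|_F+\|N_v\|_F}{\sqrt2}+\|N_v\|_F.$$

Hence $\|\mathcal D_vA_\tau\|_2\le0.9\|\mathcal D_vA_\tau\|_F+2\|N_v\|_F$. Each $\mathcal D_vB$ has rank at most one. Applying (A.1) to $E$ and using Cauchy–Schwarz gives

$$e^2\ge a^2+b^2-2(0.9a+2\nu)b\ge0.05(a^2+b^2)-80\nu^2. \tag{A.6}$$

**Step 3: Probing errors.** Fix a completed level $\ell<L$. Write each of its blocks of $B$ as $B[R_u,S_u]=f_ug_u^\top$ with $\|f_u\|=1$.

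The $2^\ell$ nodes that share a column set $S$ give a square matrix $G$ with rows $g_u^\top$. Their row sets partition all the rows, so $G^\top G=B[:,S]^\top B[:,S]$. The singular values of $G$ therefore lie in $[1,\kappa]$.

Let $D_\ell$ be the sum, over these families, of the quantity $D$ in Lemma A.3. Since $\omega_u\le1$, identity (A.1) gives

$$D_\ell\le\sum_u\big(\|g_u\|^2-\omega_u^2\langle g_u,\hat u_u\rangle^2\big)\le b^2.$$

The vectors probed at level $\ell+1$ are $t_u=\alpha_ug_u+w_u$, where $\alpha_u=\langle f_u,\psi[R_u]\rangle$ and $w_u=E[R_u,S_u]^\top\psi[R_u]$. Given the past, $\psi$ is centered with covariance at most $I$. So $\mathbb E\alpha_u^2\le1$, and the two sums involving $w_u$ in Lemma A.3, taken over all families, are at most $e^2$ and $\|E\Pi_\ell\|_F^2$.

There are $2m$ probe vectors, and their squared errors are scaled by at most $1/m$. Thus, given the past, the expected contribution of level $\ell+1$ to $\nu^2$ is at most

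$$C\eta(D_\ell+e^2)+C\|E\Pi_\ell\|_F^2.$$

Summing over levels and using $\|E\Pi_\ell\|_F\le\|E\Pi\|_F$, we obtain

$$\mathbb E\nu^2\le C\eta L(\mathbb Eb^2+e^2)+CLp.$$

The expectation $\mathbb Eb^2$ is finite because $b\le\|B\|_F$. For small $c_1$, we can combine this bound with (A.6) and absorb that term:

$$\mathbb E(a^2+b^2+\nu^2)\le C(e^2+Lp). \tag{A.7}$$

Suppose the pass does not abort. The estimates at the sinks have total error at most $\nu/0.9$, and $\mathcal P^*$ is a contraction. So $\widehat A_\tau$ is within $\nu/0.9$ of $\mathcal P^*\mathcal PA_\tau$, which is within $a$ of $A_\tau$. Consequently

$$\mathbb E\big[\|\widehat A_\tau-B\|_F^2\,\mathbf 1\{\text{pass }\tau\text{ completes}\}\big]\le C(e^2+Lp). \tag{A.8}$$

**Step 4: Averaging over passes.** It remains to remove the factor $L$ in (A.8). By the rank bound in Lemma A.3,

$$\|B\Pi\|_F^2\le\kappa^2\sum_\ell\operatorname{rank}\Pi_\ell\le8\eta Lb^2.$$

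Since $\eta=c_1/L^2$, inequality (A.7) gives $\mathbb E\|B\Pi\|_F^2\le e^2/L+p/2$ for small $c_1$.

The next residual is $A_{\tau+1}-B=E(I-\Pi)-B\Pi$, and its two terms are orthogonal. Its squared norm is therefore $e^2-\|E\Pi\|_F^2+\|B\Pi\|_F^2$. This expression is nonnegative, so it also bounds the value zero assigned after an abort.

Let $\bar e_\tau$ and $\bar p_\tau$ be the unconditional expectations of $e^2$ and $p$ in pass $\tau$. We have shown that

$$\bar e_{\tau+1}\le(1+1/L)\bar e_\tau-\bar p_\tau/2.$$

Hence $\bar e_\tau\le3\bar e_1$ for $\tau\le L$, and summing the recursion gives $\sum_{\tau\le L}\bar p_\tau\le8\bar e_1$. The average of (A.8) over the $L$ passes is therefore at most $C\bar e_1=C\|A-B\|_F^2$. Markov's inequality, the bound $0.01$ on the probability of an abort, and the triangle inequality complete the proof. $\square$

## B Proofs of Technical Lemmas in Appendix A

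### B.1 Proof of Lemma A.1

At a hidden node, $Z_v(X)=Y_v(X)M_v$ and $M_vM_v^\top+T_v^2=I$. Thus

$$\|Y_v(X)\|_F^2=\|Z_v(X)\|_F^2+\|\mathcal D_vX\|_F^2.$$

The matrix $Y_v(X)$ concatenates the restrictions to $R_v$ of the matrices $Z_u(X)$ with $u\to v$. For fixed $u$, these sets $R_v$ partition $R_u$. Summing over edges gives

$$\sum_{v\text{ not a source}}\|Y_v(X)\|_F^2=\sum_{u\text{ not a sink}}\|Z_u(X)\|_F^2.$$

Cancel the terms $\|Z_v(X)\|_F^2$ of the hidden nodes. What remains on the right is the squared norm of $X$ on the connected pairs. Hence $\|\mathcal PX\|^2+\|\mathcal DX\|^2=\|X\|_F^2$ for all $X$, and polarization gives the operator identity. Summing only over the edges into levels $1,\dots,\ell$ gives (A.1). $\square$

### B.2 Proof of Lemma A.2

We use three standard facts from Halko et al. (2011, Theorem 9.1 and Section 10).

1. Split the SVD of $X$ after $j$ singular values, with right singular bases $V_1,V_2$ and trailing singular values $\Sigma_2$. If $V_1^\top\Omega$ has full row rank and $Q$ is an orthonormal basis of the range of $X\Omega$, then, in both the spectral and Frobenius norms,
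$$\|(I-QQ^\top)X\|^2\le\|\Sigma_2\|^2+\|\Sigma_2(V_2^\top\Omega)(V_1^\top\Omega)^\dagger\|^2.$$
2. If $\Gamma$ is standard Gaussian with $j$ columns and $J$ is fixed, then $\mathbb E\|J\Gamma\|_F^2=j\|J\|_F^2$ and $\mathbb E\|J\Gamma\|_2^2\le C(j\|J\|_2^2+\|J\|_F^2)$.
3. If $\Gamma$ is standard Gaussian of size $i\times2j$, with $i\le j$ and $j\ge4$, then $\mathbb E\|\Gamma^\dagger\|_2^2\le C/j$.

Put $J=(I-QQ^\top)X$. If $\operatorname{rank}X\le2m$, then $J=0$ almost surely. Otherwise apply the first fact with $j=2m$. Since $m\ge k$, we have $\|\Sigma_2\|_F^2\le\zeta^2$ and $\|\Sigma_2\|_2^2\le\zeta^2/m$. The matrices $V_1^\top\Omega$ and $V_2^\top\Omega$ are independent, so the other two facts give

$$\mathbb E\|J\|_F^2\le C\zeta^2,\qquad\mathbb E\|J\|_2^2\le C\zeta^2/m.$$

Now $X-\widetilde X=J-Q(\Phi^\top Q)^\dagger\Phi^\top J$. Given $\Omega$, the matrices $\Phi^\top Q$ and $\Phi^\top J$ are independent, because $Q^\top J=0$. By the second and third facts, the last term has expected squared Frobenius norm at most $C\|J\|_F^2$ and expected squared spectral norm at most $C(\|J\|_2^2+\|J\|_F^2/m)$. Taking the expectation over $\Omega$ proves the lemma. $\square$

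### B.3 Proof of Lemma A.3

Since $G$ is square, every $\|g_i\|$ lies in $[1,\kappa]$. Let $\overline G$ have rows $\pm g_i^\top/\|g_i\|$, with signs chosen so that their inner products with the $\hat u_i$ are nonnegative. Its singular values lie in $[1/\kappa,\kappa]$.

The inequality $2-2\cos\phi\le2\sin^2\phi$ on $[0,\pi/2]$ gives $\|\widehat G-\overline G\|_F^2\le2D$. By Mirsky's inequality,

$$\sum_i\big(\sigma_i(\widehat G)-\sigma_i(\overline G)\big)^2\le2D.$$

So $\widehat G$ has at most $8\kappa^2D$ singular values below $1/(2\kappa)$. Since $\kappa/\sqrt\eta\ge2\kappa$, it has at most $8\eta D/\kappa^2$ singular values above $\kappa/\sqrt\eta$. This proves the rank bound. It also shows that $H\widehat G^\top=I-P_0$ for an orthogonal projector $P_0$ of rank at most $8\kappa^2D$. By construction, $\|H\|_2\le2\kappa$.

Let $\Lambda=D+\mathbb E\sum_i\|w_i\|^2$. Write $t_i=\mu_i\hat u_i+r_i$ with $\mu_i=\alpha_i\langle g_i,\hat u_i\rangle$. Then $\mathbb E\mu_i^2\le\kappa^2$ and $\mathbb E\sum_i\|r_i\|^2\le2\Lambda$. With $\circ$ denoting the entrywise product,

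$$H\sum_js_jt_j-s\circ\mu=-P_0(s\circ\mu)+H\sum_js_jr_j.$$

Averaging over the signs shows that the expected squared norm of this vector is at most $2\kappa^2\operatorname{rank}P_0+16\kappa^2\Lambda$. Therefore the residuals $d_i=t_i-\hat t_i$ satisfy

$$\mathbb E\sum_i\|d_i\|^2\le C\kappa^4\Lambda.$$

The final error is

$$z_i-\langle t_i,\hat u_i\rangle=-\langle\hat u_i,\Pi t_i\rangle+\sum_{j\ne i}\mathbf 1\{h(j)=h(i)\}\,s_i's_j'\langle(I-\Pi)\hat u_i,d_j\rangle.$$

For the first term, the expected sum of squares is at most

$$2\|G\Pi\|_F^2+2\,\mathbb E\sum_i\|\Pi w_i\|^2\le16\eta D+2\,\mathbb E\sum_i\|\Pi w_i\|^2.$$

For the second term, the fresh signs cancel the cross terms, and each collision has probability $1/q$. Its expected sum of squares is at most

$$\frac1q\,\mathbb E\sum_j\|\widehat G(I-\Pi)d_j\|^2\le\frac{\kappa^2}{\eta q}\cdot C\kappa^4\Lambda\le C\eta\Lambda.$$

Combining the two bounds proves the lemma. $\square$
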